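# Budgeted Combinatorial Multi-Armed Bandits: The Exact Minimax Constant and the Value of Spending Early

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the budgeted combinatorial bandit of Das, Jain and Gujar. There are $n$ arms with known costs, $T$ rounds and one total budget $B$, and any set of arms may be pulled in a round. We determine the minimax regret, including its leading constant, when the costs are bounded away from zero and $\max(n,T)\ll B\ll nT$ with polylogarithmic margins. The known regret bound can be lowered to $\sqrt{(2/e)\,n\,OPT_{LP}}+o(\sqrt{nB})$, and $2/e$ is best possible. For unit costs the minimax regret is $(1+o(1))\sqrt{nB/(2e)}$.

We also find the exact constant for algorithms that run at most $\beta B$ ahead of uniform spending. Optimal regret is attainable if and only if $\beta\ge 1/e$. Both algorithms of Das et al. run only $o(B)$ ahead, so their worst-case regret is at least $1.32$ times the optimum, whatever index they use. Finally, we give a three-arm example on which their greedy algorithm has linear regret.

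## 1 Introduction

A learner in a stochastic multi-armed bandit (MAB) pulls arms with unknown reward distributions and tries to earn nearly as much as if it knew them. In many applications, several arms can be pulled at once and every pull has to be paid for. Das, Jain and Gujar [1] model this as *Combinatorial Bandits with Knapsack constraint* (CBwK). Their model fixes neither the number of pulls nor the spending in a round.

Consider, for example, a requester who has a sequence of tasks, a pool of workers and a fixed sum of money. She can spend evenly, and then she finds the good workers slowly. She can also try many workers on the first few tasks and employ a smaller team afterwards. Only a total budget permits the second plan. How much does it gain, and how far ahead must she spend?

Das et al. propose two algorithms. For CBwK-LP-UCB they give the regret bound

$$O\Big(\sqrt{\log(n^2T)}\Big(\sqrt{n\,OPT_{LP}}+OPT_{LP}\sqrt{\tfrac{n}{\min(B,T)}}\Big)+n\log(n^2T)\log T\Big),\tag{1}$$

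where $OPT_{LP}$ is the value of the linear relaxation. They expect CBwK-Greedy-UCB to be better still, but leave its analysis open. They give no minimax lower bound.

The following calculation, for unit costs, suggests how far (1) can be improved. Fix a price per pull, and keep each arm until its total reward falls $a$ below the price of its pulls. The discarded arms lose about $na$ in all. An arm whose mean exceeds the price by $\delta$ is discarded with probability at most $e^{-8a\delta}$. Such mistakes lose at most $B\max_\delta\delta e^{-8a\delta}=B/(8ea)$. The best choice of $a$ gives $\sqrt{nB/(2e)}$.

This calculation assumes that the right price is known and that all arms are tested at the start. We prove that the price can be learned at negligible cost, that no algorithm does better, and that early spending is indispensable.

### 1.1 Contribution

1. We determine the minimax regret of CBwK to first order, for every cost vector, in the regime above. We show that (1) can be replaced by $\sqrt{(2/e)\,n\,OPT_{LP}}+o(\sqrt{nB})$, and that no smaller constant works (Corollary 4).
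2. We determine the whole trade-off between regret and the amount spent ahead of schedule. Running $B/e$ ahead is necessary and sufficient for optimality (Lemma 1, Theorems 2 and 3).
3. We show that neither algorithm of [1] obtains this gain from the total budget (Proposition 10), and that CBwK-Greedy-UCB can have linear regret (Proposition 11).

## 2 Related Work

Badanidiyuru, Kleinberg and Slivkins [2] introduced Bandits with Knapsacks, with one pull per round, and found the worst-case regret up to logarithmic factors. Sankararaman and Slivkins [3] extended the model to semi-bandits. With known costs, their algorithm spends at most $B/T$ per round in expectation. For semi-bandits with $k$ pulls per round, the worst-case order $\sqrt{knT}$ is known [4, 5]. None of these works identifies the leading constant, and we know of no published determination of it under a total budget.

Luedtke, Kaufmann and Chambaz [6] obtain exact constants in the closest model, which has known costs and an expected budget for each round. Their constants multiply $\log T$ on a fixed instance, whereas ours are minimax constants. Elumar, Tekin and Yağan [7] study single-pull bandits whose spending may never run ahead of schedule. This is the constraint that we call zero credit.

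Our tests are one-sided sequential tests in the sense of Wald [8], analysed by his identity and by the classical exponential martingale bound for ruin. Discarding arms after failures gives sharp Bayesian constants when there are infinitely many arms [9, 10]. Chandrasekaran and Karp [11] show that a likelihood-ratio rule is optimal for searching among coins of two types, and our hard instances also have two types. In those works the prior is known, and there is no spending schedule to choose. We also use accept-and-reject elimination [12, 13] and the change-of-measure inequality of [14].

## 3 Preliminaries

The arms are $\mathcal N=\{1,\dots,n\}$. Arm $i$ has a known cost $c_i\in[c_0,1]$, where $c_0>0$ is a constant. Its rewards are i.i.d. in $[0,1]$ with unknown mean $\mu_i$, and different arms are independent. In each of $T$ rounds the algorithm pulls any set of arms, observes their rewards and earns their sum. Its total spending may not exceed $B$.

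Let $N_i(t)$ be the number of pulls of arm $i$ in rounds $1,\dots,t$. We call $\rho_i=\mu_i/c_i$ the *ratio* of arm $i$, and write $c(S)=\sum_{i\in S}c_i$. Put

$$b=B/T,\qquad m=\min\{b,\ n/b,\ B/n\}.$$

Asymptotic notation refers to $m\to\infty$ and is uniform over costs and reward distributions. Note that $n\ge m^2$ and $T\ge m^2$.

### 3.1 Known $\mu$: the LP and Its Price

The linear relaxation is

$$OPT_{LP}=T\max\Big\{\sum_i\rho_iz_i:\ 0\le z_i\le c_i,\ \sum_iz_i=b\Big\}.$$

The *price* of an instance is $\lambda=\max\{y: c(\{i:\rho_i\ge y\})\ge b\}$. An optimal solution has $z_i=c_i$ when $\rho_i>\lambda$ and $z_i=0$ when $\rho_i<\lambda$. Hence $OPT_{LP}\ge\lambda B$. If every ratio moves by at most $\delta$, so does the price. For $\lambda\ge0$ define

$$v_i(\lambda)=\lambda(1-\lambda c_i)_+,\qquad V(\lambda)=\sum_{i\in\mathcal N}v_i(\lambda),\qquad V^*=\max_\lambda V(\lambda).$$

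Each $v_i$ is 1-Lipschitz, and the variance of arm $i$ is at most $c_iv_i(\rho_i)$. Also $n/4\le V^*\le n/(4c_0)$, and $V^*=n/4$ for unit costs.

### 3.2 Regret and Credit

The regret of an algorithm is $REG=OPT_{LP}-\mathbb E\sum_i\mu_iN_i(T)$. The integer optimum used in [1] is within $1$ of $OPT_{LP}$, since only one arm has to be rounded. Our results therefore hold for either benchmark.

An algorithm has *credit* $\beta\in[0,1]$ if, on every instance and for every $t$, its expected spending in rounds $1,\dots,t$ is at most $tb+\beta B$. Every algorithm has credit $1$. An algorithm with budget $b$ per round has credit $0$.

The effect of credit is described by the following function. For $x>0$ and $u\ge0$, let

$$\Theta_\beta(x,u)=x\int_0^1e^{\,u\min\{1,\ r+\beta/x\}}\,dr,\qquad F(\beta)=\sup\{xu:\ \Theta_\beta(x,u)\le1\}.$$

Informally, $x$ is the share of the budget spent on exploration and $e^{-u}$ is the share of good arms that are never found. Then $\Theta_\beta$ is the share of the horizon needed to pay for that exploration.

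**Lemma 1.**

(a) The supremum is attained. If $\Theta_\beta(x,u)\le1+o(1)$, then $xu\le F(\beta)+o(1)$.

(b) $F$ is non-increasing, and $F(0)=\max_{u>0}u^2/(e^u-1)>0.647$.

(c) $F(\beta)>1/e$ for $\beta<1/e$, and $F(\beta)=1/e$ for $\beta\ge1/e$.

*Proof.* The function $\Theta_\beta$ is continuous and is non-decreasing in $\beta$. For $u>0$,

$$x(e^u-1)/u=\Theta_0(x,u)\le\Theta_\beta(x,u)\le xe^u,$$

with equality on the right exactly when $x\le\beta$. This gives (b), where $u=1.6$ yields the numerical bound. It also shows that $(1/e,1)$ is always feasible, and strictly feasible when $\beta<1/e$. So $F\ge1/e$, strictly for $\beta<1/e$. By the left inequality, $\{\Theta_\beta\le2,\ xu\ge1/e\}$ is a compact subset of $(0,\infty)^2$. This gives (a).

It remains to show that $\beta=1/e$ and $xu>1/e$ imply $\Theta_\beta(x,u)>1$. If $x\le\beta$, then $\Theta_\beta=xe^u\ge exu>1$. If $x>\beta$, put $r=\sqrt{u/(ex)}$. Then $r<u$ and $r^2<u$, and

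$$e\,\Theta_\beta(x,u)=e^u+(e^u-e^{r^2})/r^2 .$$

This exceeds $e$ if $u\ge1$. Otherwise let $y=1-r\in(0,1)$. The expression exceeds $e^r\big(1+(1-e^{-ry})/r^2\big)$, and

$$\frac{1-e^{-ry}}{r^2}\ \ge\ \frac{y(1-y/2)}{1-y}\ \ge\ \frac{y}{1-y/2}\ \ge\ e^y-1 .$$

So it exceeds $e^{r+y}=e$. ∎

## 4 Proposed Approach

Our algorithm, CBwK-Sweep, takes $\beta$ as an input. It first locates the price roughly. It then tests the undecided arms repeatedly and hires those that pass. It uses the parameters

$$\ell=\lceil\ln(nT)\rceil,\quad J=\ell^3,\quad w=\ell^2\sqrt{n/B},\quad \eta=w/J,\quad L=\lceil\ell^4B/n\rceil,\quad \xi=\ell^{-10},\quad\varphi=\ell^{-14}.$$

We assume $m\ge\ell^{40}$. This holds for large $n$ if, for example, $b=n^{\sigma}$ and $T=n^{\sigma'}$ with $0<\sigma<1$ and $\sigma+\sigma'>1$. We have not optimized the exponents.

As a safeguard, the algorithm skips any pull that would take its spending through round $t$ above $\min\{B,\ tb+\beta B\}$. It also stops if one of its steps is undefined. Thus it meets the credit constraint surely.

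### 4.1 Locating the Price

The algorithm keeps a set $P$ of arms that it pulls in every round, a set $U$ of undecided arms, and an interval. Initially $P=\emptyset$, $U=\mathcal N$, and the interval is $[0,1/c_0]$. Write $b'=b-c(P)$. While the width $\omega$ of the interval exceeds $w$, it runs the following epoch.

1. In each round $t$, pull $P$ and then continue through $U$ in cyclic order. End the round before a pull that would repeat an arm or take total spending above $tb$. Go on until every arm of $U$ has $\lceil300\ell/(c_0\omega)^2\rceil$ new samples.
2. Estimate the ratios from these samples. Let $\hat\lambda$ be the price of the estimates on $U$, with $b'$ in place of $b$.
3. Move arms with estimate above $\hat\lambda+\omega/6$ to $P$. Delete arms with estimate below $\hat\lambda-\omega/6$. Replace the interval by $[\hat\lambda-\omega/4,\ \hat\lambda+\omega/4]$.

The non-negative part of the final interval lies in $[\lambda_0,\lambda_0+w]$ for some $\lambda_0\ge0$. Let $T'$ be the number of rounds left, and let $B'=b'T'$. If $B'\le B/J$, the algorithm continues the cyclic rule to the end. Otherwise it keeps pulling $P$ and spends $B'$ on $U$ as follows.

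### 4.2 CBwK-Sweep

Put

$$\bar v_i=v_i(\lambda_0)+1/\ell,\qquad\bar V=\sum_{i\in\mathcal N}\bar v_i,\qquad A=\sqrt{F(\beta)B'/(2\bar V)},\qquad\alpha_i=A\bar v_i/J .$$

A *test* of arm $i$ at *slope* $\theta_i$ draws at most $L$ samples. It stops and *fails* as soon as the first $N$ samples, for some $N$, sum to at most $N\theta_ic_i-\alpha_i$. Otherwise it *passes*. Let $\tau_i$ be the length of the test and $f_i$ its failure probability. A *sweep* tests every arm of $U$ that is not yet hired, using fresh samples, and *hires* those that pass.

The slopes are chosen from a chain of at most $3nJ+1$ vectors. The chain starts with all slopes equal to $\lambda_0+2w$. It lowers one slope at a time by $\eta$, in cyclic order, until all equal $\lambda_0-w$. For each vector define

$$x=\frac J{B'}\sum_{i\in U}c_i\,\mathbb E\tau_i,\qquad h_s=\frac1{b'}\sum_{i\in U}c_i(1-f_i^s)\quad(0\le s\le J),$$

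with $0^0=1$. These measure the cost of $J$ sweeps and the cost per round of the arms hired in $s$ sweeps.

A *pilot* estimates both quantities for the whole chain. It includes each arm of $U$ independently with probability $\varphi$, and draws $J$ blocks of $L$ samples from each included arm. Every slope is tested on every block. For each vector set

$$\hat x=\frac1{\varphi B'}\sum_{i\in\text{pilot}}c_i\cdot(\text{total length of its }J\text{ tests}),$$

$$\hat h_s=\frac1{\varphi b'}\sum_{i\in\text{pilot}}c_i\,\mathbf 1\{i\text{ passes one of its first }s\text{ tests}\}.$$

From these estimates compute

$$\bar x=\hat x+\tfrac1J,\qquad\bar M_s=1-\hat h_s-7\xi,\qquad k=\min\{J,\lfloor\beta J/\bar x\rfloor\},\qquad s_j=\min\{J,\ j+k\},$$

$$\Psi=\frac{\bar x}J\sum_{j=0}^J\frac1{\bar M_{s_j}}\qquad(\Psi=\infty\text{ if }\bar M_J\le0).$$

**Algorithm 1: CBwK-Sweep, in the last $T'$ rounds**

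1. *Pilot.* Collect the pilot samples. In each round, pull as many unfinished pilot arms as fit within $b'$.
2. *Selection.* Choose the first vector in the chain with $\Psi\ge1-2/J$.
3. *Opening.* Run sweeps $1,\dots,k$ on credit. Each takes $L$ rounds, with all its tests in parallel.
4. *Periods.* For $j=0,\dots,J$, do the following for $T_j=\lceil T'\bar x/(J\bar M_{s_j})\rceil+L$ rounds. Pull the arms hired in sweeps $1,\dots,s_j$. If $s_j<J$, also advance as many unfinished tests of sweep $s_j+1$ as fit within a total of $b'$ for the round.
5. *Padding.* In every round $t\le T'$ of this stage, after the pulls above, go through the other arms of $U$. Pull each one that keeps the stage's spending on $U$ at most $tb'$.

The periods with $s_j=J$ contain no tests, and they repay the opening. The number $\Psi$ is approximately the share of the $T'$ rounds that the schedule needs.

#### Key Differences from CBwK-LP-UCB and CBwK-Greedy-UCB

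Before pulling an arm, both earlier algorithms reserve money for every higher-ranked arm over all remaining rounds. An arm under trial is therefore budgeted as if it would be kept forever. CBwK-Sweep budgets the expected length of its test, and so it can try far more arms at once.

## 5 Regret Analysis

We first state the results. Throughout, $\beta\in[0,1]$ is fixed.

**Theorem 2 (lower bound).** Let $m\to\infty$, and let $\lambda$ satisfy $V(\lambda)=\Omega(n)$. For every algorithm with credit $\beta+o(1)$ there is a Bernoulli instance, with price $\lambda+o(1)$ and $OPT_{LP}=(\lambda+o(1))B$, on which

$$REG\ge(1-o(1))\sqrt{2F(\beta)\,B\,V(\lambda)}.$$

**Theorem 3 (upper bound).** Let $m\to\infty$ with $m\ge\ell^{40}$. CBwK-Sweep has credit $\beta$. On every instance, with $\lambda$ its unknown price,

$$REG\le\sqrt{2F(\beta)\,B\,V(\lambda)}+o(\sqrt{nB}).$$

**Corollary 4.** Under the conditions of Theorem 3:

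(a) The minimax regret of CBwK is $(1+o(1))\sqrt{2BV^*/e}$.

(b) The minimax regret with credit $\beta$ is $(1+o(1))\sqrt{2F(\beta)BV^*}$. It matches (a) if and only if $\beta\ge1/e$.

(c) The guarantee $REG\le\sqrt{C\,n\,OPT_{LP}}+o(\sqrt{nB})$ is achievable on all instances if and only if $C\ge2/e$.

*Proof.* For (a) and (b), apply Theorem 2 at a maximizer of $V$, together with Theorem 3 and Lemma 1(c). Sufficiency in (c) follows from $BV(\lambda)\le n\lambda B\le n\,OPT_{LP}$. For necessity, apply Theorem 2 with a small fixed $\lambda>0$, for which $V(\lambda)\ge n\lambda(1-\lambda)$. ∎

Numerical evaluation of $F$ gives the following values.

| Credit $\beta$ | $0$ | $0.1$ | $0.2$ | $\ge1/e$ |
|---|---|---|---|---|
| $F(\beta)$ | 0.648 | 0.491 | 0.418 | 0.368 |
| Minimax regret divided by $\sqrt{nB}$, unit costs | 0.569 | 0.495 | 0.457 | 0.429 |

*Proof overview.* Section 5.1 hides a few good arms among many plain ones. The money spent on plain arms limits the share of good arms found, and the credit limits that money. Section 5.2 shows that no other instance is worse for CBwK-Sweep. The main point is that the share of optimal arms not yet hired is log-convex in the number of sweeps.

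### 5.1 Lower Bound

Write $\mathrm{kl}$ for the Bernoulli relative entropy. We use the following consequence of the chain rule and data processing [14]. Suppose two instances differ only in arm $i$, which is Bernoulli with means $a$ and $a'$. Then every event $E$ determined by rounds $1,\dots,t$ satisfies

$$\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big)\le\mathbb E[N_i(t)]\,\mathrm{kl}(a,a').\tag{2}$$

*Proof of Theorem 2.* Let $(x_0,u_0)$ attain $F(\beta)$, and put $g=u_0/x_0$. Fix a small $\epsilon>0$, on which the implied constants below may depend. Write $v_i=v_i(\lambda)$ and

$$I=\{i:v_i\ge\epsilon\},\qquad W=\sum_{i\in I}v_i\ge V(\lambda)-\epsilon n,\qquad\Delta=\sqrt{2gW/B}.$$

Then $W=\Omega(n)$, $c(I)=\Omega(n)$ and $\Delta=o(1)$. For $i\in I$, the number $\lambda c_i$ is bounded away from $0$ and $1$.

**The prior.** Arms outside $I$ have reward $0$. Each $i\in I$ is independently *good* with probability $\pi_i=bv_i/(c_iW)=o(1)$, and is *plain* otherwise. Good arms have mean $(\lambda+\Delta)c_i$, and plain arms have mean $\lambda c_i$. Since $c(I)\ge b$, both the price and $OPT_{LP}/B$ always lie in $[\lambda,\lambda+\Delta]$. The total cost of the good arms has mean $b$ and variance at most $b$. Hence

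$$\mathbb E\,OPT_{LP}\ge\lambda B+\Delta B(1-b^{-1/2}).$$

Call a pull of arm $i$ in round $t$ *late* if $N_i(t)>\epsilon T$. Let $B\,G(t)$ be the expected spending on late pulls of good arms in rounds $1,\dots,t$. Put $R(t)=t/T-G(t)$. The other pulls of good arms cost at most $\epsilon B$ in expectation. So the algorithm earns at most $\lambda B+\Delta B(G(T)+\epsilon)$, and its regret averaged over the prior is at least

$$\Delta B\,\big(R(T)-\epsilon-o(1)\big).\tag{3}$$

Let $\mathbb P_i^0$ and $\mathbb P_i^1$ denote probability given that arm $i$ is plain or good, respectively. Define

$$p(t)=\sum_{i\in I}\frac{v_i}W\,\mathbb P_i^0(N_i(t)\le\epsilon T),\qquad q(t)=\sum_{i\in I}\frac{v_i}W\,\mathbb P_i^1(N_i(t)\le\epsilon T),\qquad Y(t)=\frac1B\sum_{i\in I}c_i\,\mathbb E_i^0N_i(t).$$

Since $c_i\pi_i=bv_i/W$, we have $0\le G(t)-G(t-1)\le(1-q(t))/T$. Equivalently,

$$q(t)/T\le R(t)-R(t-1)\le1/T.\tag{4}$$

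**Spending.** The expected spending on plain arms through round $t$ is at least $(1-\max_i\pi_i)BY(t)$. Thus the total budget gives $Y(t)\le Y(T)\le R(T)+o(1)$. The credit constraint gives $Y(t)\le R(t)+\beta+o(1)$. Writing $x=R(T)\le1$, we obtain

$$Y(t)\le\min\{R(t)+\beta,\ x\}+o(1).\tag{5}$$

**Information.** For $i\in I$,

$$\mathrm{kl}\big(\lambda c_i,(\lambda+\Delta)c_i\big)=(1+o(1))\,\Delta^2c_i/(2v_i).$$

Apply (2) to the event $N_i(t)\le\epsilon T$, with the types of the other arms fixed. Average over those types, and then over $i$ with weights $v_i/W$. Joint convexity of $\mathrm{kl}$ gives

$$\mathrm{kl}(p(t),q(t))\le(1+o(1))\frac{\Delta^2B}{2W}\,Y(t)=gY(t)+o(1).$$

By Markov's inequality, $1-p(t)=O(B/(nT))=o(1)$. Also $\mathrm{kl}(p,q)$ is at least $p\ln(1/q)$ minus the binary entropy of $p$. Therefore, uniformly in $t$,

$$q(t)\ge(1-o(1))\,e^{-gY(t)}.\tag{6}$$

**Combining the bounds.** By (4), (5) and (6),

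$$\frac1T\le(1+o(1))\,\big(R(t)-R(t-1)\big)\,e^{g\min\{R(t)+\beta,\ x\}}.$$

Summing over $t$ produces a Riemann sum of mesh at most $1/T$. Hence

$$1-o(1)\le\int_0^xe^{g\min\{y+\beta,\ x\}}\,dy=\Theta_\beta(x,gx).$$

As a function of $x$, the integral increases at rate at least $1$, and its value at $x_0$ is at most $1$. So $x\ge x_0-o(1)$. By (3), some instance has regret at least $\sqrt{2gWB}\,(x_0-\epsilon-o(1))$. Since $gx_0^2=F(\beta)$ and $\epsilon$ is arbitrarily small, the theorem follows. ∎

### 5.2 Upper Bound

Call a loss *negligible* if it is $o(\sqrt{nB})$. Both $nJ$ and $\eta B=wB/J=\sqrt{nB}/\ell$ are negligible. "With high probability" means with probability $1-O(1/(nT))$. Since $OPT_{LP}\le nT$, the complementary events add $O(1)$ to the regret.

**Lemma 5.** With high probability, the following hold throughout Section 4.1. Arms in $P$ have ratio above $\lambda$, and deleted arms have ratio below $\lambda$. The interval contains $\lambda$ and all ratios in $U$, and $0<b'\le c(U)$. The regret of all rounds played by the cyclic rule is negligible.

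*Proof.* There are $O(\ell)$ epochs. By Hoeffding's inequality, each estimate is within $\omega/12$ of its ratio except with probability $2e^{-4\ell}$. Assume that all estimates are this accurate.

Inductively, the price of $U$ with budget $b'$ is $\lambda$, so $|\hat\lambda-\lambda|\le\omega/12$. The epoch therefore moves only arms above $\lambda$ and deletes only arms below $\lambda$. The remaining ratios are within $\omega/4$ of $\hat\lambda$. The price is preserved, and its definition gives $0<b'\le c(U)$.

The unspent part of $tb$ stays below $1$. Indeed, a round either ends at an unaffordable arm or pulls all of $P\cup U$, which costs at least $b$. An epoch thus loses at most $\omega$ times its spending on $U$, plus $O(1)$. This is $O(n\ell/\omega)$, also when the horizon cuts the epoch short. The sum over epochs is $O(n\ell/w)=O(\sqrt{nB}/\ell)$. If $B'\le B/J$, the remaining rounds lose at most $wB/J+O(1)$. ∎

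From now on we condition on the event of Lemma 5 and assume $B'>B/J$. Then $b'\ge b/J$ and $T'\ge T/J$. Since $m\ge\ell^{40}$,

$$b'\ge\ell^{37},\qquad JL\le2\ell^{-30}T',\qquad\varphi nJL\le2\ell^{-4}B',\qquad w\le\ell^{-18}.\tag{7}$$

Moreover $\bar V=V(\lambda)+o(n)$ and $n/\ell\le\bar V=O(n)$. Therefore

$$Aw=\Omega(\ell^{1/2})\qquad\text{and}\qquad Aw=O(\ell^{5/2}).\tag{8}$$

**Lemma 6.** For $i\in U$ and any slope $\theta_i$ in the chain:

(a) $c_i(\theta_i-\rho_i)\,\mathbb E\tau_i\le\alpha_i+O(1)$.

(b) If $\rho_i\ge\theta_i$, then $f_i\le\exp(-2A(\rho_i-\theta_i)/J)$.

(c) If $\rho_i\le\theta_i-\eta$, then $1-f_i\le e^{-\Omega(\ell^2)}$.

*Proof.* Let $S_N$ be the sum of the first $N$ samples minus $N\theta_ic_i$. We have $S_{\tau_i}\ge-\alpha_i-O(1)$, so Wald's identity gives (a).

For (b), put $\delta=\rho_i-\theta_i$ and $r=2\delta/\bar v_i=O(w\ell)$. The variance $\sigma_i^2$ of arm $i$ is at most $c_i(\bar v_i-1/\ell+w)$. So $e^r\sigma_i^2\le c_i\bar v_i$ by (7). Taylor's theorem gives

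$$\ln\mathbb Ee^{-rS_1}\le-rc_i\delta+r^2e^r\sigma_i^2/2\le0 .$$

Thus $e^{-rS_N}$ is a supermartingale, and the maximal inequality gives $f_i\le e^{-r\alpha_i}$. This is (b).

For (c), passing requires $S_L>-\alpha_i$. Here $\mathbb ES_L\le-c_0\eta L$ and $\alpha_i=o(\eta L)$. Since $L\eta^2\ge\ell^2$, Hoeffding's inequality gives the claim. ∎

For the analysis, draw in advance an independent test for every arm of $U$ and every sweep. This includes tests that are never run because the arm is already hired. Let $X_sB'/J$ be the total cost of the tests drawn for sweep $s$. Let $H_sb'$ be the total cost of the arms that pass one of their first $s$ tests. Put $M_s=1-h_s$.

**Lemma 7.** With high probability, the pilot selects a vector such that, for all $s\le J$,

$$1-\tfrac2J\le\Psi\le1-\tfrac1J,\qquad\bar x\le1,\qquad J^{-2}\le\bar M_s\le M_s\le\bar M_s+10\xi.\tag{9}$$

Given such a pilot, with high probability, for all $s$,

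$$\bar x-\tfrac2J\le X_s\le\bar x,\qquad\bar M_s+\xi\le1-H_s\le\bar M_s+13\xi.\tag{10}$$

*Proof.* Let $Z$ be a sum of independent terms in $[0,\ell^{-23}]$. Bernstein's inequality gives $|Z-\mathbb EZ|\le\xi(1+\mathbb EZ)$ except with probability $2e^{-\ell^3/3}$. By (7), this applies to every $\hat x$ and $\hat h_s$, whose means are $x$ and $h_s$. There are $O(nJ^2)$ such estimates. Assume the bound for all of them.

At the first vector, $\theta_i-\rho_i\ge w$ for every $i\in U$. Lemma 6(a), with (7) and (8), gives

$$x\le\frac{A\bar V+O(nJ)}{wB'}=\frac{F(\beta)}{2Aw}+o(1)=o(1).$$

Lemma 6(c) gives $h_J=o(1)$. Hence $\Psi=o(1)$.

At the last vector, $\rho_i-\theta_i\ge w$. Lemma 6(b) and $c(U)\ge b'$ give $h_J\ge1-e^{-2Aw}\ge1-\xi$. Hence $\bar M_J<0$ and $\Psi=\infty$. So some vector is selected, and it has a predecessor.

Whenever $\Psi\le1$, its definition gives $\bar x\le1$ and $\bar M_s\ge\bar M_J\ge J^{-2}$. One step along the chain changes one slope. This raises $\hat x$ and each $\hat h_s$ by an amount in $[0,\ell^{-23}]$. It cannot raise $k$, and lowering $k$ cannot raise $\Psi$. So a step from a vector with $\Psi\le1$ multiplies $\Psi$ by at most $1+O(\ell^{-17})$. The selected vector therefore has $\Psi\le1-1/J$.

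At this vector $\hat x,\hat h_s\le1$. So $x,h_s\le2$, and the estimation errors are at most $3\xi$. This completes (9). Given the pilot, the same concentration bound puts $X_s$ within $3\xi$ of $x$, and $H_s$ within $3\xi$ of $h_s$. This gives (10). ∎

**Lemma 8.** With high probability:

(a) Every sweep finishes on schedule. The periods end within the $T'$ rounds and occupy at least $(1-2/J)T'$ of them.

(b) The safeguard is never used, and the spending on $U$ in this stage lies in $(B'-1,B']$.

(c) The pilot and the padding together cost $O(B'/J)$.

*Proof.* Assume (9) and (10). Assume also that the pilot has at most $2\varphi n$ arms, which holds with high probability by a Chernoff bound.

(a) Consider a round of period $j$ in which sweep $s_j+1$ is unfinished. There are two cases. If every unfinished test advances, the round is one of at most $L$ such rounds. Otherwise the tests receive more than $b'(1-H_{s_j})-1\ge b'\bar M_{s_j}$. The sweep costs at most $\bar xB'/J$, so the second case occurs at most $T'\bar x/(J\bar M_{s_j})$ times. Thus $T_j$ rounds suffice.

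By the same argument and (7), the pilot takes $O(\ell^{-4}T')$ rounds. The opening takes at most $JL$ rounds. The periods take between $\Psi T'$ and $\Psi T'+(J+1)(L+1)$ rounds. Now (7) and (9) give (a).

(b) After $t$ rounds of this stage, call the spending on $U$ minus $tb'$ the *debt*. It stays above $-1$, by padding and $c(U)\ge b'$. Padding never makes it positive. Outside the opening, the scheduled pulls of a round cost at most $b'$. So the debt never exceeds $k\bar xB'/J\le\beta B'$.

The last $k+1$ periods have $s_j=J$. Each of their rounds lowers a positive debt by at least $b'\bar M_J$, or clears it. Each such period can therefore repay $\bar xB'/J$, and the debt ends in $(-1,0]$. The spending before this stage is at most $(T-T')b$, and $P$ costs $b-b'$ per round. This proves (b).

(c) By (10), the pulls of hired arms cost at least

$$\sum_{j=0}^J\frac{B'\bar x}{J\bar M_{s_j}}\,(1-\bar M_{s_j}-13\xi)\ \ge\ B'\big(\Psi-\bar x-O(1/J)\big).$$

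The tests that are actually run cost at least $B'(\bar x-2/J)-JLb'$. The two amounts add up to $B'(1-O(1/J))$, and (b) gives (c). ∎

Let $(z_i)_{i\in U}$ be an optimal LP solution on $U$. Thus $0\le z_i\le c_i$ and $\sum_{i\in U}z_i=b'$. Define

$$Q_s=\frac1{b'}\sum_{i\in U}z_if_i^s,\qquad D_s=Q_s-Q_{s+1}.$$

Here $Q_s$ is the expected share of the optimal solution that is not hired after $s$ sweeps. The next lemma produces the constant.

**Lemma 9.** If (9) holds, then

$$\bar x\sum_{j=0}^J\frac{D_{s_j}}{M_{s_j}}\le F(\beta)+o(1).$$

*Proof.* We first replace $M$ by $Q$. The difference

$$Q_s-M_s=\frac1{b'}\sum_{i\in U}(c_i-z_i)(1-f_i^s)$$

is non-negative and non-decreasing. Since $M_s$ is positive and non-increasing for $s\le J$, the quotient $Q_s/M_s$ is non-decreasing there. On the other hand, $D_s$ is non-increasing.

Choose $x'$ so that the weights $p_j=x'/(JQ_{s_j})$, for $0\le j\le J$, sum to $1$. By (9), $\frac{\bar x}J\sum_j1/M_{s_j}\le1$. Hence $x'\ge\bar x$. Chebyshev's sum inequality for oppositely ordered sequences gives

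$$\bar x\sum_j\frac{D_{s_j}}{M_{s_j}}=J\sum_jp_j\frac{\bar xQ_{s_j}}{x'M_{s_j}}D_{s_j}\le J\Big(\sum_j\frac{\bar x}{JM_{s_j}}\Big)\Big(\sum_jp_jD_{s_j}\Big)\le x'\sum_j\frac{D_{s_j}}{Q_{s_j}}.$$

Put $u_s=-\ln Q_s$ and $u=u_J$. Then $u_0=0$ and $u\le2\ln J$. The sequence $u_s$ is concave, since $Q_s^2\le Q_{s-1}Q_{s+1}$ by Cauchy–Schwarz. Using $D_s/Q_s\le u_{s+1}-u_s$ and $s_j\ge j$, we get

$$x'\sum_{j=0}^J\frac{D_{s_j}}{Q_{s_j}}\le x'u_{J+1}\le(1+1/J)\,x'u .$$

It remains to bound $x'u$. Concavity gives $u_s\ge us/J$ for $s\le J$. Let $1\le j\le J$ and $r\le j/J$. The definition of $k$ and the inequality $x'\ge\bar x$ give $\min\{1,\ r+\beta/x'\}\le(s_j+1)/J$. Therefore

$$\Theta_\beta(x',u)\le e^{u/J}\,\frac{x'}J\sum_{j=1}^Je^{u_{s_j}}\le e^{u/J}=1+o(1).$$

By Lemma 1(a), $x'u\le F(\beta)+o(1)$. ∎

*Proof of Theorem 3.* By Lemma 5, it suffices to bound the regret on $U$ in the last $T'$ rounds. Let $\theta$ be the smallest selected slope, so that every $\theta_i$ lies in $[\theta,\theta+\eta]$. Let $N_i$ count the pulls of arm $i$ in these rounds. By Lemma 8(b) and $z_i\le c_i$,

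$$\sum_{i\in U}\rho_i(T'z_i-c_iN_i)\le\sum_{i\in U}(\theta-\rho_i)_+\,c_iN_i+\sum_{i\in U}(\rho_i-\theta)_+\,z_i(T'-N_i)+O(1).\tag{11}$$

Fix a pilot satisfying (9). On the high-probability events above, we bound each sum by non-negative functions of the tests drawn in advance. We then take expectations over those tests without further conditioning. Note that $|\rho_i-\theta|\le2w$ on $U$.

**The first sum.** The pilot and the padding contribute $O(wB'/J)$, by Lemma 8(c). By Lemma 6(c), with high probability every hired arm has $\rho_i>\theta-\eta$. So the pulls of hired arms contribute at most $\eta B'$. By Lemma 6(a), the tests contribute at most $J\sum_{i\in U}(\alpha_i+O(1))$ in expectation. The total is at most $A\bar V+o(\sqrt{nB})$.

**The second sum.** The rounds outside the periods, together with $L+1$ rounds of each period, contribute $O(wB'/J)$. In period $j$, arm $i$ can be left out only if it failed its first $s_j$ tests. This has probability $f_i^{s_j}$.

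Put $y_i=2A(\rho_i-\theta-\eta)_+/J$, which is $o(1)$ by (8). Lemma 6(b) gives $1-f_i\ge1-e^{-y_i}=(1-o(1))y_i$. Therefore

$$(\rho_i-\theta)_+\le\eta+(1+o(1))\frac J{2A}(1-f_i).$$

A round of period $j$ thus contributes at most $\eta b'+(1+o(1))\,b'JD_{s_j}/(2A)$ in expectation. By (9), $T_j-L-1\le(1+o(1))\,T'\bar x/(JM_{s_j})$. Summing over the periods and applying Lemma 9 bounds the second sum by

$$(1+o(1))\frac{B'}{2A}\,\bar x\sum_{j=0}^J\frac{D_{s_j}}{M_{s_j}}+o(\sqrt{nB})\le(1+o(1))\frac{F(\beta)B'}{2A}+o(\sqrt{nB}).$$

Finally, the choice of $A$ gives

$$A\bar V+\frac{F(\beta)B'}{2A}=\sqrt{2F(\beta)B'\bar V}\le\sqrt{2F(\beta)BV(\lambda)}+o(\sqrt{nB}).\qquad∎$$

## 6 Comparison with the Existing Algorithms

Both algorithms of [1] pull every arm in round 1. In a round $t\ge2$, with remaining budget $B_t$, they rank the arms by an estimated ratio.

- CBwK-LP-UCB pulls an arm if money is left for it after all higher-ranked arms are funded for the remaining rounds.
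- CBwK-Greedy-UCB goes down the ranking and allots each arm as many pulls as the unallotted money buys, up to $T-t$. It then pulls every arm with a positive allotment once.

### 6.1 Neither Algorithm Spends Early

**Proposition 10.** However the arms are ranked, both algorithms have credit $O(1/m)$. Under the conditions of Theorem 3, their worst-case regret is therefore at least $\sqrt{eF(0)}-o(1)$ times the minimax regret, where $\sqrt{eF(0)}>1.32$.

*Proof.* We claim that a round $t$ with $2\le t<T$ costs at most $B_t/(T-t)+2$. For CBwK-LP-UCB, the pulled arms other than the lowest-ranked one cost at most $B_t/(T-t)$. For CBwK-Greedy-UCB, the same bound holds for the arms ranked before the first arm whose allotment is below $T-t$. That arm costs at most $1$, and it leaves less than $1$ for all later arms. This proves the claim.

Thus $B_2\ge B-n$ and $B_{t+1}\ge\big(1-\frac1{T-t}\big)B_t-2$. By induction, $B_t\ge(T-t)b-n-2t$. The spending through round $t$ is therefore at most $tb+b+n+2T=tb+O(B/m)$. Now apply Theorem 2 with $\beta=0$, Corollary 4(a) and Lemma 1(b). ∎

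### 6.2 Linear Regret for CBwK-Greedy-UCB

The greedy algorithm also hands the rounding remainder of its plan to low-ranked arms. A new remainder can appear whenever the leading arm changes. No formula for the UCB value is fixed in [1], so we allow any index $\hat\mu_i+\sqrt{\gamma(t)/N_i}$ with $\gamma(t)>0$. Here $\hat\mu_i$ is the empirical mean and $N_i$ is the number of pulls so far. In this subsection only $T$ grows.

**Proposition 11.** Take three arms with costs $(2/3,\ 1,\ 1/3)$ and deterministic rewards $(1/3,\ 1/2,\ 0)$, and let $B=T/3$. With any such index and any tie-breaking, CBwK-Greedy-UCB has regret at least $T/180-O(1)$.

*Proof.* Measure money in thirds. The costs are then $(2,3,1)$ and the budget is $T$. Consider the rounds $t\ge2$ that start with at least $3$ units. Each spends between $1$ and $5$ units, so there are at least $T/5-O(1)$ of them. In each, $B_t\le T-6-(t-2)<T-t$, so the cap on allotments does not bind.

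Arms 1 and 2 have the same ratio. With $d=4N_1-9N_2$, arm 1 can lead the ranking only if $d\le0$, and arm 2 only if $d\ge0$. The three kinds of round are as follows.

- If arm 1 leads, $d$ rises by $4$. Arm 3 is also pulled exactly when $B_t$ is odd.
- If arm 2 leads, $d$ falls by $9$, or by $5$ if the remainder buys arm 1.
- If arm 3 leads, it alone is pulled.

After round 1 we have $d=-5$, so $d$ stays in $[-9,4]$. Consequently arm 2 never leads twice in a row, and arm 1 never leads four times in a row.

Suppose that arm 3 is not pulled in six consecutive rounds. Then three consecutive rounds among them have leaders $1,2,1$. The first leaves an even budget. The second spends $3$ or $5$ and leaves an odd budget. The third then pulls arm 3, which is a contradiction.

So arm 3 is pulled at least $T/30-O(1)$ times. In the original units, $OPT_{LP}=B/2$ and no ratio exceeds $1/2$. Each pull of arm 3 therefore loses $1/6$. ∎

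## 7 Conclusion

We determined how far the regret bound of [1] can be improved when $\max(n,T)\ll B\ll nT$. The best bound of the form $\sqrt{C\,n\,OPT_{LP}}+o(\sqrt{nB})$ has $C=2/e$, and the minimax regret for given costs is $(1+o(1))\sqrt{2BV^*/e}$. Forbidding early spending raises the minimax regret by the factor $\sqrt{eF(0)}\approx1.327$, for every cost vector considered. A credit of $B/e$ removes this loss, and no smaller fraction of $B$ does. The two algorithms of [1] use almost no credit, and the greedy one can have linear regret.

Our results are asymptotic. CBwK-Sweep is designed to attain the constant, and we make no claim about its performance on small instances. The lower bound needs only $m\to\infty$, whereas the upper bound needs $m\ge\lceil\ln(nT)\rceil^{40}$. We leave open whether this condition can be removed, and what the constant is when costs approach zero or $B$ is a fixed fraction of $nT$.
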